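\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb C}
\newcommand{\en}{\mathcal E}

\begin{document}

\title{Quadric Inclusions Are Necessary: Convex\\Frequency-Domain Model-Sets under Slow Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Pre-Print Manuscript, January 2027}{}
\maketitle

\begin{abstract}
Model-sets for robust control are often identified with the plant's operating condition held fixed, and then used while it drifts. This note determines when their guarantees survive. We treat discrete-time linear parameter-varying plants that are stable at each frozen condition, and continuous frequency-domain model-sets that assign a compact convex set of outputs to each input. If a norm-bounded inclusion fits between the frozen data and the model-set at every frequency, then all controllers certified with a given margin tolerate a common positive drift rate. We prove the converse. If none fits at some frequency, there is a margin such that, however small the permitted rate, a periodic drift exponentially destabilizes some finite-dimensional controller certified with that margin. This controller depends on the rate and may have very high order. It follows that the quadric inclusion program, applied frequency by frequency to exact data, gives the least width of any model-set in this class whose guarantees survive drift.
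\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{robust} controller pays for every behavior its model-set allows, so identification should return the leanest model-set that can still be trusted. Thomas and Sentis \cite{TS} pursue this goal with the Quadric Inclusion Program (QIP). They measure frequency responses while a condition vector is held constant, repeat for several conditions, and enclose the results in the narrowest inclusion $y\in\{(A+B\Delta C)x:\|\Delta\|\le1\}$. But the quadric shape is chosen in advance. Polytopes, entrywise error bars and structured balls \cite{Doyle} can enclose the same data far more tightly. Is the extra width of the quadric an artifact of the method, or a limit imposed by the plant?

If the condition never changes, it is an artifact. If the condition drifts, any one controller that stabilizes all the frozen plants still tolerates some positive rate \cite{Desoer}. That rate depends on the controller, however, and a model-set is meant to vouch for every controller designed against it. Complex norm balls are known to do so: for them, stability against constant perturbations implies stability against time-varying ones \cite{HP}. This leaves open whether a leaner set could do the same.

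The closest converse results concern scaled small-gain tests. These are exact for block-structured uncertainty that varies arbitrarily fast \cite{MT,Shamma,MIF} or arbitrarily slowly \cite{PT}. In each case the destabilizing perturbation is a time-varying operator with unrestricted memory, which can do much more than a drifting physical parameter.

Quadratic separation is also known to be necessary when one side of the loop is a single matrix \cite{IH}, when the uncertainty is itself defined by a quadratic constraint \cite{KK}, and for certain gain and phase uncertainties \cite{Ringh}. In our problem both sides of the loop range over sets with no quadratic structure. The nearest antecedent for that situation is in Banach space theory: Kwapie\'n showed that Parseval's identity holds up to a constant only in spaces isomorphic to Hilbert space \cite{Kwapien} (see also \cite{Hinrichs}).

This note shows that, for stable frozen plants and continuous model-sets with convex cross sections, a model-set's guarantees survive slow drift if and only if it contains a norm-bounded inclusion of the data at every frequency (Theorem~\ref{thm:main}). No constant is lost, and failure means exponential instability. Section~\ref{sec:models} states the assumptions and Section~\ref{sec:suff} proves sufficiency by familiar methods. Necessity is the contribution. Sections~\ref{sec:signal} and~\ref{sec:multisine} build a multisine experiment in which the drifting plant leaves the model-set at every excited frequency at once. Section~\ref{sec:main} closes a loop around this experiment, and also derives an exact test for a fixed drifting system with structured dynamic uncertainty. Section~\ref{sec:example} computes how much entrywise error bars must be inflated.

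\section{Model-Sets for a Drifting Plant}\label{sec:models}

The plant has input $x$ of dimension $n_x$, output $y$ of dimension $n_y$, and a condition $c$ in a compact convex set $\mathcal C\subset\mathbb R^{n_c}$:
\begin{equation}
\begin{aligned}
\mathbf s_{t+1}&=\mathbf A(c_t)\mathbf s_t+\mathbf B(c_t)x_t,\\
y_t&=\mathbf C(c_t)\mathbf s_t+\mathbf D(c_t)x_t.
\end{aligned}
\end{equation}
The matrices are real and continuous in $c$, and every $\mathbf A(c)$ has spectral radius below one. We write $P_c(\omega)$ for the frequency response with $c$ frozen, and $j$ for the imaginary unit. Complete, noiseless data at frequency $\omega$ form the set
\begin{equation}
S_\omega=\{(P_c(\omega)x,\,x):c\in\mathcal C,\ x\in\CC^{n_x}\}.
\end{equation}
Pairs are always ordered $\xi=(y,x)$. A \emph{cone} is a set closed under multiplication by complex scalars.

A \emph{$\nu$-drift} is a sequence $c:\mathbb Z\to\mathcal C$ with $|c_{t+1}-c_t|\le\nu$. By Desoer's theorem on slowly varying systems \cite{Desoer}, there are $\nu_0>0$, $\kappa_0$ and $\rho_0<1$ such that the impulse response under every $\nu_0$-drift satisfies
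\begin{equation}
\|h_c(t,s)\|\le\kappa_0\rho_0^{\,t-s},\qquad t\ge s.\label{eq:decay}
\end{equation}
We always take $\nu\le\nu_0$. Note that $h_c(t,s)$ is a continuous function of $c_s,\dots,c_t$.

\begin{definition}[Model-Set]\label{def:model}
A model-set assigns to each frequency $\omega$ (modulo $2\pi$) a cone $\Lambda_\omega\supset S_\omega$, with $\Lambda_{-\omega}$ the complex conjugate of $\Lambda_\omega$. Its cross sections $\Lambda_\omega(x)=\{y:(y,x)\in\Lambda_\omega\}$ are compact, convex, and continuous in $(\omega,x)$ in the Hausdorff metric.
\end{definition}

In particular, $|y|\le\kappa|x|$ on every $\Lambda_\omega$ for some constant $\kappa$. The definition covers polytopes and ellipsoids of frequency responses, and additive or multiplicative structured uncertainty, real or complex.

\begin{definition}[Fitting Inclusion]
A norm-bounded inclusion is a cone
\begin{equation}
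\mathcal I=\{(Ax+Bw,\,x):|w|\le|Cx|\},
\end{equation}
where $A$, $B$ and $C$ are complex matrices of any rank. It \emph{fits} at $\omega$ if $S_\omega\subset\mathcal I\subset\Lambda_\omega$.
\end{definition}

This is the inclusion of \cite{TS}, with complex entries allowed. It depends on the weights only through $BB^*$ and $C^*C$, so they may be taken square.

A \emph{controller} is a real, finite-dimensional, linear time-invariant system $x=Ky$ without direct feedthrough. The loop has \emph{gain} at most $\gamma$ if, starting from rest, $\|\xi\|_{\ell_2}\le\gamma\|d\|_{\ell_2}$ whenever $\xi$ is a plant trajectory and $\xi+d$ is a controller trajectory. The \emph{graph} of a feedback matrix $G\in\CC^{n_x\times n_y}$ is $\{(y,Gy)\}$.

\begin{definition}[Certified Controller]
A controller is $\beta$-certified if it internally stabilizes every frozen plant and, away from poles, the graph of $K(e^{j\omega})$ lies in
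\begin{equation}
F^\beta_\omega=\{\zeta:\dist(\zeta,\Lambda_\omega)\ge\beta|\zeta|\}.
\end{equation}
\end{definition}

\begin{definition}[Drift-Proof Model-Set]
A model-set is drift-proof if for every $\beta>0$ there is a $\nu>0$ such that every $\beta$-certified controller gives an asymptotically stable loop under every $\nu$-drift.
\end{definition}

This asks little: the rate may be as small as we like, as long as it does not depend on which certified controller is chosen.

We say that a Hermitian matrix $Q$ \emph{separates} a cone $S$ from a cone $F$ if $\xi^*Q\xi$ is positive on $S\setminus\{0\}$ and negative on $F\setminus\{0\}$. Two lists of nonzero vectors are \emph{balanced} if
\begin{equation}
\sum_{i=1}^n\xi_i\xi_i^*=\sum_{k=1}^n\zeta_k\zeta_k^*.\label{eq:balance}
\end{equation}

\begin{lemma}\label{lem:sep}
If no Hermitian matrix separates the closed cones $S$ and $F$, then there are balanced lists $\xi_i\in S$ and $\zeta_k\in F$.
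\end{lemma}
\begin{proof}
Take the matrices $\xi\xi^*$ and $-\zeta\zeta^*$ for unit vectors $\xi\in S$ and $\zeta\in F$. Their convex hull is compact. It contains zero, since a linear functional that was positive on it would give a separating $Q$. Absorbing the convex weights into the vectors gives \eqref{eq:balance}. The lists can be made equally long by replacing a vector $\xi$ with two copies of $\xi/\sqrt2$.
\end{proof}

\begin{proposition}[Separation or Balance]\label{prop:alt}
If an inclusion fits at $\omega$, then for every $\beta>0$ some $Q$ separates $S_\omega$ from $F_\omega^\beta$. If none fits, there are balanced lists $\xi_i\in S_\omega$ and $\zeta_k\notin\Lambda_\omega$.
\end{proposition}
\begin{proof}
Given a fitting inclusion, consider the form
\begin{equation}
|Cx|^2+\eps|x|^2-(y-Ax)^*(BB^*+\eps I)^{-1}(y-Ax).
\end{equation}
It is at least $\eps|x|^2$ on $S_\omega$. It is nonnegative exactly on an inclusion whose cross sections tend to those of $\mathcal I$ as $\eps\to0$, uniformly for $|x|=1$. For small $\eps$ it is therefore negative on $F_\omega^\beta\setminus\{0\}$.

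For the second claim, let $F_\eta$ be the closed cone defined by $\dist(y,\Lambda_\omega(x))\ge\eta|x|$. It meets $\Lambda_\omega$ only at zero. By Lemma~\ref{lem:sep}, it suffices to show that an inclusion fits if $S_\omega$ can be separated from $F_\eta$ for every $\eta>0$.

Since $F_\eta$ contains every $(y,0)$, a separating form is negative definite in $y$. Completing the square writes it as $x^*Xx-|B^{-1}(y-Ax)|^2$. Positivity on $S_\omega$ forces $X=C^*C\succ0$. The resulting inclusion contains $S_\omega$, and its cross sections lie within $\eta|x|$ of $\Lambda_\omega(x)$. Hence $\|A\|$ and $\|B\|\|C\|$ are at most $\kappa+\eta$. Rescale so that $\|B\|=\|C\|$, and let $\eta\to0$ along a sequence on which $(A,B,C)$ converges. The limit fits.
\end{proof}

\section{Stability from a Separating Quadric}\label{sec:suff}

Sufficiency combines a frozen-time approximation, as in \cite{ZW}, with the homotopy argument of \cite{MR}.

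\begin{proposition}\label{prop:suff}
Let $F_\omega$ be cones such that $\{(\omega,\zeta):\zeta\in F_\omega\}$ is closed. Suppose that at every $\omega$ some Hermitian matrix separates $S_\omega$ from $F_\omega$. Then there are $\nu>0$ and $\gamma$ with the following property. Every controller that stabilizes the frozen plants, and has its graph in $F_\omega$ for almost every $\omega$, gives an asymptotically stable loop of gain at most $\gamma$ under every $\nu$-drift.
\end{proposition}
\begin{proof}
By compactness, a matrix that separates at one frequency also separates nearby. A partition of unity followed by uniform approximation gives a Hermitian trigonometric polynomial $Q(\omega)$ that separates everywhere. Scale it so that $\xi^*Q(\omega)\xi\ge2|\xi|^2$ on $S_\omega$.

For a drift $c$ with input--output operator $\mathcal P_c$, define
\begin{equation}
R_c=\begin{pmatrix}\mathcal P_c\\I\end{pmatrix}^*Q\begin{pmatrix}\mathcal P_c\\I\end{pmatrix}
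\end{equation}
on $\ell_2(\mathbb Z)$. For constant $c$ we have $R_c\succeq2I$. By \eqref{eq:decay}, the kernel $R_c(t,s)$ decays exponentially in $|t-s|$, uniformly in $c$.

Cut time into blocks of length $L$, keep the block diagonal part of $R_c$, and average over the $L$ possible offsets. This multiplies the kernel by $\max(0,1-|t-s|/L)$, so for large $L$ it changes $R_c$ by at most $1/2$ in norm. Fix such an $L$. For small $\nu$, each diagonal block is within $1/2$ of the corresponding block for a constant condition. Thus $R_c\succeq I$. Since $\mathcal P_c$ is uniformly bounded, there is an $a>0$ with $\langle\xi,Q\xi\rangle\ge a\|\xi\|^2$ on all $\ell_2$ plant trajectories.

On $\ell_2$ controller trajectories the same form is nonpositive. So when $\xi$ and $d$ are in $\ell_2$,
\begin{equation}
a\|\xi\|^2\le\|Q\|\left(2\|\xi\|\|d\|+\|d\|^2\right).
\end{equation}
This gives $\|\xi\|\le\gamma\|d\|$, with $\gamma$ independent of the controller and the drift.

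To see that $\xi$ is in $\ell_2$, fix $\bar c\in\mathcal C$ and use the $\nu$-drifts $(1-\lambda)\bar c+\lambda c$ for $0\le\lambda\le1$. Their operators are norm continuous in $\lambda$, by \eqref{eq:decay}. The loop is bounded at $\lambda=0$. Whenever it is bounded its gain is at most $\gamma$, so the small-gain theorem keeps it bounded under a change of plant smaller than $1/\gamma$. Finitely many steps reach $\lambda=1$.

Finally, the plant is exponentially stable and the controller is stabilizable, so initial states act as $\ell_2$ disturbances. The controller is also detectable, so $\xi\in\ell_2$ implies that all states tend to zero.
\end{proof}

\section{Values in One Cone, Spectrum in Another}\label{sec:signal}

Parseval's identity forbids a nonzero signal from having its values on one side of a quadric and its Fourier coefficients on the other. We now show that, up to a small error, this is the only obstruction. Signals in this section and the next are functions on a torus of any finite dimension. Norms and integrals use the uniform probability measure.

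The proof borrows two ideas. Swaps with many copies of a density matrix act like that matrix, as in \cite{LMR}. Random subproducts \cite{ER} map a discrete cube into a group.

\begin{lemma}\label{lem:signal}
For balanced lists $\xi_i$ and $\zeta_k$ there is a constant $\kappa_1$ with the following property. For every $\delta>0$ there are a step function $f$ and a trigonometric polynomial $g$ on some torus, such that each value of $f$ is a multiple of some $\xi_i$, each Fourier coefficient of $g$ is a multiple of some $\zeta_k$, and
\begin{equation}
\|f-g\|_2<\delta\|f\|_2,\qquad\|f\|_4\le\kappa_1\|f\|_2.\label{eq:signal}
\end{equation}
\end{lemma}
\begin{proof}
Two matrices of equal size with $XX^*=YY^*$ differ by a unitary right factor. So \eqref{eq:balance} gives an orthonormal basis $v_1,\dots,v_n$ of $\CC^n$ with
\begin{equation}
\xi_i=\sum_kv_k(i)\,\zeta_k.\label{eq:unitary}
\end{equation}
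Put $\lambda_k=2k/(n^2+n)$ and $\Sigma=\sum_k\lambda_kv_kv_k^*$. Then $\Sigma\succ0$ and $\tr\Sigma=1$.

\emph{Step 1: approximate eigenvectors on words.}
Identify $(\CC^n)^{\otimes(N+1)}$ with the functions of a word $a=(a_0,\dots,a_N)$ in the letters $1,\dots,n$, using the counting norm. Let $H$ be $1/N$ times the sum of all transpositions of two positions. Write $H=J+H'$, where $J$ collects the $N$ transpositions that move position $0$.

On positions $1,\dots,N$, the Hermitian operators $H'$ and $\Sigma^{\otimes N}$ commute. Choose orthogonal common eigenvectors $\Phi_r$, scaled so that
\begin{equation}
\sum_r\Phi_r\Phi_r^*=\Sigma^{\otimes N},\qquad H'\Phi_r=\mu_r\Phi_r.\label{eq:Phi}
\end{equation}
Let $h_{kr}=v_k\otimes\Phi_r$, so that $\sum_r\|h_{kr}\|^2=1$. The trace of $v_kv_k^*\otimes\Sigma^{\otimes N}$ against one transposition in $J$ is $v_k^*\Sigma v_k=\lambda_k$. Against a product of two different ones it is $v_k^*\Sigma^2v_k=\lambda_k^2$. Therefore
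\begin{align}
&\sum_r\|(H-\mu_r-\lambda_k)h_{kr}\|^2\nonumber\\
&\quad=\tr\left[(J-\lambda_k)^2\,(v_kv_k^*\otimes\Sigma^{\otimes N})\right]=\frac{1-\lambda_k^2}{N}.\label{eq:var}
\end{align}

\emph{Step 2: transfer to a cube.}
Let $\ell=N^3$, and draw transpositions $\tau_1,\dots,\tau_\ell$ independently and uniformly. For $b\in\{0,1\}^\ell$ put $\pi_b=\tau_1^{b_1}\cdots\tau_\ell^{b_\ell}$. Given a starting word $a$, a function $h$ on words defines a function on the cube,
\begin{equation}
(Vh)(b)=h(\pi_ba).
\end{equation}
For a function $u$ on the cube that also depends on $(a,\tau)$, write $\en(u)=\sum_a\mathrm E_\tau\|u\|_2^2$. Each $\pi_b$ permutes the words, so $\en(Vh)=\|h\|^2$.

Let $T$ be $(N+1)/2$ times the average of the $\ell$ operators that flip one bit. Flipping bit $l$ multiplies $\pi_b$ on the left by
\begin{equation}
\tau_l'=(\tau_1^{b_1}\cdots\tau_{l-1}^{b_{l-1}})\,\tau_l\,(\tau_1^{b_1}\cdots\tau_{l-1}^{b_{l-1}})^{-1}.
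\end{equation}
For fixed $b$, this is a uniform transposition given $\tau_1,\dots,\tau_{l-1}$. The $\tau_l'$ are therefore independent and uniform. Also, $H$ is $(N+1)/2$ times the mean of a uniform transposition. After substituting $a'=\pi_ba$ in the sum over words, the variance formula for an average gives
\begin{equation}
\en(TVh-VHh)\le\frac{(N+1)^2}{4\ell}\|h\|^2\le\frac{\|h\|^2}{N}.
\end{equation}
Combining this with \eqref{eq:var},
\begin{equation}
\sum_r\en\big((T-\mu_r-\lambda_k)Vh_{kr}\big)\le4/N.
\end{equation}

The Walsh characters of the cube are eigenvectors of $T$. Let $g_{kr}$ be the projection of $Vh_{kr}$ onto those whose eigenvalue differs from $\mu_r+\lambda_k$ by less than $\lambda_1/2$. For fixed $r$, these sets of characters are disjoint for different $k$. Moreover,
\begin{equation}
\sum_r\en(Vh_{kr}-g_{kr})\le16/(N\lambda_1^2).\label{eq:proj}
\end{equation}

\emph{Step 3: assembly.}
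Enlarge the cube by one sign coordinate $\sigma_r$ for each $r$, and set
\begin{equation}
f=\sum_{k,r}\sigma_r(Vh_{kr})\,\zeta_k,\qquad g=\sum_{k,r}\sigma_rg_{kr}\,\zeta_k.
\end{equation}
Each Walsh coefficient of $g$ is a multiple of a single $\zeta_k$. By \eqref{eq:unitary}, with $a'=\pi_ba$,
\begin{equation}
f=\Big(\sum_r\sigma_r\Phi_r(a_1',\dots,a_N')\Big)\,\xi_{a_0'}.
\end{equation}
Thus $f$ has the required values, and $\en(f)=\sum_i|\xi_i|^2$. By \eqref{eq:proj}, $\en(f-g)=O(1/N)$. For large $N$, some choice of $(a,\tau)$ must then satisfy the first inequality in \eqref{eq:signal}. Fix it.

The product $\Pi=\prod_{l=0}^N\Sigma_{a'_la'_l}$ does not depend on $b$, and \eqref{eq:Phi} gives
\begin{equation}
\mathrm E_\sigma|f|^2=\Pi\,|\xi_{a_0'}|^2/\Sigma_{a_0'a_0'}.
\end{equation}
This varies with $b$ by a factor bounded independently of $N$. A sum with random signs satisfies $\mathrm E_\sigma|f|^4\le3(\mathrm E_\sigma|f|^2)^2$, so the second inequality follows.

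Lastly, replace each cube coordinate by a square wave in its own angle. This preserves norms. A Walsh character becomes a function whose frequencies are nonzero in exactly the coordinates it involves, so different characters have disjoint spectra. Truncating the Fourier series of $g$ completes the proof.
\end{proof}

\section{A Multisine that Misses the Model Everywhere}\label{sec:multisine}

A small mean-square error is enough to show that a loop has large gain, but not that it is unstable. For instability, no Fourier coefficient may remain inside the model-set. We repair the remaining ones using only the plant's own variation.

The tool is a form of the theorem of de Leeuw, Kahane and Katznelson \cite{LKK}. We include its short proof, which follows Nazarov \cite{Nazarov}.

\begin{lemma}\label{lem:plank}
For finitely many frequencies $k$, let $a_k>0$ satisfy $\sum a_k^2\le1$, and let $b_k\in\CC$. Then some function $w$ with $|w|\le1$ has $|\hat w(k)+b_k|\ge a_k/3$ for all these $k$.
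\end{lemma}
\begin{proof}
On $\CC=\mathbb R^2$, the function $\Psi(u)=\sqrt{1+|u|^2}$ has gradient $u/\Psi$ and Hessian at least $\Psi^{-3}I$. For signs $\sigma_k$, put $h=\sum\sigma_ka_ke^{jk\cdot\theta}$. Choose the signs to maximize
\begin{equation}
\int\Psi(h)+\sum_k\sigma_ka_k\re b_k,
\end{equation}
and let $w=h/\Psi(h)$. Flipping $\sigma_k$ moves $h$ along a segment of functions with $L^2$ norm at most one. On this segment $\int\Psi^{-3}\ge2^{-3/2}$, by Jensen's inequality. Taylor's formula and maximality give
\begin{equation}
0\ge-2\sigma_ka_k\re(\hat w(k)+b_k)+2a_k^2\,2^{-3/2}.
\end{equation}
The claim follows because $2^{3/2}<3$.
\end{proof}

For a trigonometric polynomial $x$, call a frequency $k$ \emph{excited} if $\hat x(k)\ne0$.

\begin{proposition}[Falsifying Multisine]\label{prop:exact}
Let $\mathcal K\subset\CC^{n_y\times n_x}$ be compact and convex, and let $\Lambda$ be a closed cone on which $|y|\le\kappa|x|$. Suppose there are balanced lists $\xi_i=(M_ix_i,x_i)$ and $\zeta_k\notin\Lambda$, with $M_i\in\mathcal K$. Then on some torus there are a measurable $\mathcal K$-valued function $M$ and a nonzero trigonometric polynomial $x$ such that
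\begin{equation}
\big(\widehat{Mx}(k),\,\hat x(k)\big)\notin\Lambda\quad\text{for every excited }k.
\end{equation}
\end{proposition}
\begin{proof}
Replacing $y$ by $y-M_1x$ and enlarging $\kappa$, we may assume $0\in\mathcal K$. If some $(0,x)$ lies outside $\Lambda$, constant functions suffice. Otherwise every $\zeta_k$ has a nonzero output part, and \eqref{eq:balance} shows that $\mathcal K\ne\{0\}$. Choose $Z\in\mathcal K$ and $v$ so that $z=Zv$ is a unit vector.

Choose $\eta>0$ so that every vector within $2\eta|\zeta_k|$ of any $\zeta_k$ lies outside $\Lambda$. Fix $\rho\in(0,1/4]$ with $\rho(3+\|Z\|)\le\eta$. The remaining parameter $\eps\le\rho/2$ will be small, and the constants below do not depend on it.

Apply Lemma~\ref{lem:signal} with $\delta=\eps^3$, and normalize $\|g\|_2=1$. Write $g=(y,x)$ and $f=(Mx^0,x^0)$, where $M$ takes values among the $M_i$. Then $\|Mx-y\|_2=O(\eps^3)$. By Parseval's identity $\|y\|_2$ is bounded below, and hence so is $\|Mx^0\|_2$. The inequality $\|u\|_2^3\le\|u\|_1\|u\|_4^2$ now bounds $\|Mx^0\|_1$ below, and hence also $\|Mx\|_1$. Aligning the phase of one component of $Mx$ gives a unimodular function $s$ with
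\begin{equation}
\Big|\int sMx\Big|\ge a>0.\label{eq:sense}
\end{equation}

Add one angle $\phi$ to the torus, and define
\begin{align}
x'&=x+\eps^2\big(qe^{j\phi}+e^{3j\phi}\big)v,\\
M'&=\big[1-3\rho+2\eps\re(se^{3j\phi})\big]M\nonumber\\
&\quad+\rho\big[1+\tfrac12\re(w_1e^{-j\phi}+w_2e^{-2j\phi})\big]Z.
\end{align}
The scalar trigonometric polynomial $q$ and the functions $w_1$, $w_2$ depend only on the old angles. We will choose them with $|w_1|,|w_2|\le1$. The two brackets are then nonnegative with sum at most one, so $M'$ takes values in $\mathcal K$.

The input occupies harmonics $0$, $1$ and $3$ of $\phi$. With $M^\circ=(1-3\rho)M+\rho Z$, the same harmonics of $M'x'$ are
\begin{align}
y_0&=M^\circ x+\eps^3\bar sMv+\tfrac14\eps^2\rho\,w_1q\,z,\label{eq:y0}\\
y_1&=\eps^2qM^\circ v+\tfrac14\rho\,\bar w_1Zx+\tfrac14\eps^2\rho\,w_2z,\label{eq:y1}\\
y_3&=\eps^2M^\circ v+\eps sMx+\tfrac14\eps^2\rho\,\bar w_2q\,z.\label{eq:y3}
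\end{align}
Harmonic $1$ will repair harmonic $0$, harmonic $3$ will push harmonic $1$ out of $\Lambda$, and harmonic $0$ will do the same for harmonic $3$.

\emph{Harmonic $0$.} Write the first two terms of \eqref{eq:y0} as
\begin{equation}
y+\rho(Zx-3y)+e,\qquad\|e\|_2=O(\eps^3).
\end{equation}
At each frequency the middle term has size at most $\eta|\hat g(k)|$. Call an excited $k$ \emph{bad} if $|\hat e(k)|>\eta|\hat g(k)|$. Let $u$ be the scalar polynomial with
\begin{equation}
\hat u(k)=\big(3+(\kappa+1)/\eta\big)|\hat e(k)|
\end{equation}
at the bad frequencies and no other terms. Then $\|u\|_2=O(\eps^3)$. By uniform approximation, there is a real trigonometric polynomial $q>4|u|/(\eps^2\rho)$ with $\|q\|_2=O(\eps)$. Put $w_1=4u/(\eps^2\rho q)$, so that the last term of \eqref{eq:y0} is $uz$.

At an excited frequency that is not bad, $(\hat y_0,\hat x)$ is within $2\eta|\hat g|$ of $\hat g$, and so lies outside $\Lambda$. At a bad one,
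\begin{equation}
|\hat y_0|\ge|\hat u|-|\hat e|-(1+\eta)|\hat g|>\frac\kappa\eta|\hat e|\ge\kappa|\hat x|,
\end{equation}
so it again lies outside $\Lambda$.

\emph{Harmonic $1$.} Everything in \eqref{eq:y1} except $w_2$ is now fixed. Hence $z^*\hat y_1(k)=\frac14\eps^2\rho\,(\hat w_2(k)+b_k)$ for known $b_k$. Lemma~\ref{lem:plank}, with $a_k=|\hat q(k)|/\|q\|_2$ on the spectrum of $q$, gives a $w_2$ with
\begin{equation}
|\hat y_1(k)|\ge\frac{\eps^2\rho\,|\hat q(k)|}{12\|q\|_2}.
\end{equation}
For small $\eps$ this exceeds $\kappa$ times the input amplitude $\eps^2|\hat q(k)||v|$.

\emph{Harmonic $3$.} Only the constant term is excited, with input $\eps^2v$. By \eqref{eq:sense} and \eqref{eq:y3}, $|\hat y_3(0)|\ge a\eps-O(\eps^2)$. This exceeds $\kappa\eps^2|v|$ for small $\eps$.

Thus $M'$ and $x'$ have the required property.
\end{proof}

\section{Proof that Quadrics Are Necessary}\label{sec:main}

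Proposition~\ref{prop:exact} imposes finitely many open conditions. They persist when we slow the experiment down and run it on the actual plant. A controller can then feed each output line back to the input line at the same frequency.

\begin{proposition}[Closing the Loop]\label{prop:loop}
Let $M$ be a measurable function from a torus to $\conv\{P_c(\omega_0):c\in\mathcal C\}$, let $x\ne0$ be a trigonometric polynomial, and let $y=Mx$. For each excited $k$, let $\Gamma_k(s)$ be a rational matrix with no poles in $|s|\le1$ such that
\begin{equation}
\Gamma_k(0)=0,\qquad\Gamma_k(1)\hat y(k)=\hat x(k).\label{eq:disc}
\end{equation}
Let $\mathcal G_0$ be the set of all values $\Gamma_k(s)$ with $|s|\le1$.

Then for all $\eps,\nu>0$ there are a stable controller $G$ and a periodic $\nu$-drift that make the loop exponentially unstable. At every frequency, either $\|G(e^{j\omega})\|<\eps$, or one of $\omega'=\pm\omega$ is within $\eps$ of $\omega_0$ and has $\dist(G(e^{j\omega'}),\mathcal G_0)<\eps$.
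\end{proposition}
\begin{proof}
The excited $\hat y(k)$ are nonzero. If they change slightly, we can restore \eqref{eq:disc} by adding a small linear term $sE_k$ to $\Gamma_k$. We may therefore make arbitrarily small changes to them.

\emph{The drift.} Replace $M$ by a Fej\'er mean, which is a trigonometric polynomial with values in the same convex set. Restrict $M$ and $x$ to the closed curve $(\theta,R\theta,R^2\theta,\dots)$. For a large integer $R$, the finitely many frequencies of $(Mx,x)$ stay distinct. So we may assume that the torus is a circle.

Cut the circle into short arcs. On each arc, $M$ is close to one convex combination of frozen responses. Dwell at those conditions for the corresponding fractions of the arc, and join the dwells by short linear ramps in $\mathcal C$. This gives a closed Lipschitz path $c(\theta)$ for which $P_{c(\theta)}(\omega_0)$ approximates any prescribed finite set of Fourier coefficients of $M$. So we may assume $M(\theta)=P_{c(\theta)}(\omega_0)$. For large $L$, the sequence $c_t=c(2\pi t/L)$ is a periodic $\nu$-drift.

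\emph{The trajectory.} Take $r\ge1$, and $\omega_1$ near $\omega_0$ with $\omega_1/\pi$ irrational. Put $z=re^{j\omega_1}$ and $z_k=e^{j(\omega_1+2\pi k/L)}$. Apply the input
\begin{equation}
z^tx(2\pi t/L)=\sum_k\hat x(k)(rz_k)^t,\qquad t\in\mathbb Z.
\end{equation}
The output is $z^t$ times the $L$-periodic sequence
\begin{equation}
\sum_{l\ge0}h_c(t,t-l)\,z^{-l}x\big(2\pi(t-l)/L\big).\label{eq:out}
\end{equation}
It therefore equals $\sum_{k\bmod L}Y_k(r)(rz_k)^t$, with each $Y_k$ continuous in $r$.

Let $r=1$, $L\to\infty$ and $\omega_1\to\omega_0$. By \eqref{eq:decay}, the difference between \eqref{eq:out} and $y(2\pi t/L)$ tends to zero uniformly. Hence $Y_k(1)\to\hat y(k)$ and $z_k\to e^{j\omega_0}$ for each excited $k$. Fix $L$ and $\omega_1$ far enough along this limit, and adjust $\Gamma_k$ so that $\Gamma_k(1)Y_k(1)=\hat x(k)$. For the other residues $k$ modulo $L$, put $\Gamma_k=0$ and $\hat x(k)=0$.

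\emph{The controller.} The $2L$ points $z_k$, $\bar z_k$ are distinct. Treating $z$ now as the transform variable, define
\begin{align}
p_k(z)&=\frac{z_k}{z}\Big(\frac{1+z_k/z}{2}\Big)^m,\\
G_m(z)&=\sum_k\Big[\Gamma_k(p_k(z))+\overline{\Gamma_k(p_k(\bar z))}\Big].
\end{align}
We have $|p_k|\le1$ for $|z|\ge1$, and $p_k(\infty)=0$. So $G_m$ is stable, real and strictly proper. As $m\to\infty$, each $p_k$ tends to zero uniformly on the unit circle outside any neighborhood of $z_k$, while $p_k(z_k)=1$. For large $m$ at most one term is significant at any frequency. Thus $G_m$ has the stated frequency response property, with room to spare, and $G_m(z_k)\to\Gamma_k(1)$.

By the Vandermonde determinant, a real filter $\sum_{l=1}^{2L}D_lz^{-l}$ can take any matrix values at the $L$ points $rz_k$. Its norm is bounded by a constant times those values, uniformly for $r$ near one. Take $m$ large and then $r>1$ close to one. An arbitrarily small correction of this form then turns $G_m$ into a controller with
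\begin{equation}
G(rz_k)Y_k(r)=\hat x(k)\quad\text{for all }k\bmod L.
\end{equation}
The trajectory above now solves the undisturbed loop, and it grows like $r^t$. The loop is real, so its real or imaginary part is an exponentially growing real solution.
\end{proof}

\begin{theorem}[Drift-Proof Model-Sets]\label{thm:main}
For the plants and model-sets of Section~\ref{sec:models}, a model-set is drift-proof if and only if a norm-bounded inclusion fits at every frequency. More precisely:

(a) If one fits at every frequency, then for each $\beta>0$ there are $\nu>0$ and $\gamma$ such that every $\beta$-certified controller gives an asymptotically stable loop of gain at most $\gamma$ under every $\nu$-drift.

(b) If none fits at some frequency, then there is a $\beta>0$ such that, for every $\nu>0$, some $\beta$-certified controller and some periodic $\nu$-drift give an exponentially unstable loop.
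\end{theorem}
\begin{proof}
Part (a) follows from Propositions~\ref{prop:alt} and~\ref{prop:suff}, since $\dist(\zeta,\Lambda_\omega)$ is continuous in $(\zeta,\omega)$.

For (b), fix $\bar c\in\mathcal C$ and subtract the time-invariant system $P_{\bar c}$ from both the plant and the model-set. A controller $G$ for the new problem gives the controller $x=G(y-P_{\bar c}x)$ for the old one, with the same closed loop. The margin changes by at most a fixed factor. We may therefore assume $P_{\bar c}=0$, so that every cross section contains zero.

Suppose nothing fits at $\omega_0$. Propositions~\ref{prop:alt} and~\ref{prop:exact}, with $\mathcal K=\conv\{P_c(\omega_0)\}$, give a multisine whose excited coefficients all lie outside $\Lambda_{\omega_0}$. Let $(\hat y,\hat x)$ be one of them.

By convexity there is a vector $\eta$ such that $b=\eta^*\hat y$ lies outside the compact convex set $\eta^*\Lambda_{\omega_0}(\hat x)$. Enclose this set in a closed disc $D$, with center $a$, that excludes $b$. Define
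\begin{equation}
\Gamma(s)=\frac{s}{as+b-a}\,\hat x\eta^*.
\end{equation}
Since $0\in D$ we have $|a|<|b-a|$, so $\Gamma$ has no pole in $|s|\le1$. It satisfies \eqref{eq:disc}.

For $|s|\le1$, the graph of $\Gamma(s)$ meets $\Lambda_{\omega_0}$ only at zero. Indeed, a nonzero common point has a nonzero input, and can be scaled to $(y,\hat x)$. Then $\eta^*y\in D$, while also $\eta^*y=a+(b-a)/s\notin D$.

The set $\mathcal G_0$ built from these $\Gamma$ is compact. By continuity there are $\beta,\eps>0$ such that all matrices within $\eps$ of $\mathcal G_0$ have their graphs in $F_\omega^\beta$ when $|\omega-\omega_0|<\eps$. After reducing $\beta$ and $\eps$, the same holds at every frequency for all matrices of norm below $\eps$. Neither constant depends on $\nu$.

Proposition~\ref{prop:loop} and conjugate symmetry now give a stable controller with its graph in $F_\omega^\beta$ at every frequency, and a periodic $\nu$-drift that destabilizes the loop. It remains to check the frozen loops. None has a pole on the unit circle, because $S_\omega\subset\Lambda_\omega$. The one at $\bar c$ is stable, and $\mathcal C$ is connected, so all are stable. The controller is therefore $\beta$-certified.
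\end{proof}

The generalized cone width of \cite{TS} makes sense for any model-set. Let $R(x)$ be the radius of a ball with the same volume as $\Lambda_\omega(x)$. Put $W(\Lambda_\omega)=\sqrt{\mathrm E\,R(x)^2}$, for $x$ standard complex normal. An inclusion with square weights has $W=|\det B|^{1/n_y}\|C\|_{\mathrm F}$. This is the quantity that the QIP minimizes.

\begin{corollary}[Least Width]\label{cor:width}
For $\omega_0\in(0,\pi)$, the infimum of $W(\Lambda_{\omega_0})$ over all drift-proof model-sets equals the infimum of $W$ over all norm-bounded inclusions containing $S_{\omega_0}$. The latter is the optimal width of the degenerate QIP of \cite{TS}, with complex variables and data $S_{\omega_0}$.
\end{corollary}
\begin{proof}
Width is monotone under containment, so Theorem~\ref{thm:main} gives one inequality. For the other, we extend any inclusion $(A,B,C)$ containing $S_{\omega_0}$ to a drift-proof model-set. Take a continuous $\chi:[0,\pi]\to[0,1]$ with $\chi(\omega_0)=1$ and $\chi(0)=\chi(\pi)=0$. Let
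\begin{equation}
r(\omega)=\max_c\|P_c(\omega)-\chi(\omega)P_c(\omega_0)\|.
\end{equation}
The inclusion with matrices
\begin{equation}
\chi A,\qquad\begin{pmatrix}\sqrt\chi B&\sqrt rI\end{pmatrix},\qquad\begin{pmatrix}\sqrt\chi C\\\sqrt rI\end{pmatrix}
\end{equation}
contains $S_\omega$, and agrees with the given one at $\omega_0$. At the endpoints its cross sections are centered balls, so it extends to negative frequencies by conjugation. It is drift-proof by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Scope]
The controller in (b) depends on $\nu$, as it must, and our construction gives no practical bound on its order. The theorem does not say that a particular design will fail. It says that the model-set alone cannot rule out failure, at any drift rate. Also, the inclusions are chosen frequency by frequency, and their centers need not be the response of a causal system.
\end{remark}

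High order is natural if the feedback element represents unmodeled dynamics. So let the plant now stand for a fixed, already controlled system, as seen by its uncertainty. Let $\mathcal G\subset\CC^{n_x\times n_y}$ be nonempty, compact, and closed under conjugation and under multiplication by complex numbers of modulus at most one. A ball of complex block diagonal matrices is an example. Call a stable, real, rational, strictly proper $\Delta$ \emph{$\eps$-admissible} if its frequency response stays within $\eps$ of $\mathcal G$.

\begin{theorem}[Exactness of Quadratic Separation]
The following are equivalent.

(i) There are $\eps,\nu>0$ such that the loop $x=\Delta y$ is asymptotically stable for every $\eps$-admissible $\Delta$ and every $\nu$-drift.

(ii) At every $\omega$, one Hermitian matrix separates $S_\omega$ from the union of the graphs of the matrices in $\mathcal G$.
\end{theorem}
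\begin{proof}
Assume (ii). By compactness, separation persists at all frequencies for some closed $\eps$-neighborhood of $\mathcal G$. If $\Delta$ is $\eps$-admissible, so is $\lambda\Delta$ for $0\le\lambda\le1$. No frozen loop has a pole on the unit circle along this path, so $\Delta$ stabilizes the frozen plants. Proposition~\ref{prop:suff} gives (i).

Suppose (ii) fails at $\omega_0$, and fix $\eps,\nu>0$. Let $\mathcal N$ be the open $\eps/2$-neighborhood of $\mathcal G$. Let $\Lambda$ consist of zero and all points on no graph of a matrix in $\mathcal N$. This is a closed cone with $|y|\le2|x|/\eps$. Lemma~\ref{lem:sep} and Proposition~\ref{prop:exact} give a multisine with $\hat x(k)=G_k\hat y(k)$ and $G_k\in\mathcal N$ at each excited $k$. Apply Proposition~\ref{prop:loop} with $\Gamma_k(s)=sG_k$ and tolerance $\eps/2$. It produces an $\eps$-admissible $\Delta$ and a $\nu$-drift with an unstable loop, so (i) fails.
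\end{proof}

\section{Example: Entrywise Error Bars}\label{sec:example}

Take a memoryless plant $y_t=c_tx_t$, where each entry of the real matrix $c_t$ drifts in $[-1,1]$. A natural model-set allows each entry of the frequency response to lie in a complex disc of radius $r\ge1$:
\begin{equation}
\Lambda_\omega(x)=\Big\{y:|y_i|\le r\sum\nolimits_k|x_k|\ \text{ for all }i\Big\}.
\end{equation}
Already $r=1$ explains every frozen measurement. Yet this model-set is drift-proof exactly when
\begin{equation}
r\ge\sqrt{n_xn_y}.\label{eq:threshold}
\end{equation}

If \eqref{eq:threshold} holds, the inclusion $|y|\le\sqrt{n_xn_y}\,|x|$ fits. Conversely, suppose $(A,B,C)$ fits. For vectors $x$ and $\eta$ of signs, the data contain both outputs $\pm n_x\eta$. So $|B^*\eta||Cx|\ge n_xn_y$, and averaging the square over all signs gives $\|B\|_{\mathrm F}\|C\|_{\mathrm F}\ge n_xn_y$. For coordinate vectors, containment in the model-set gives $|B^*e_i||Ce_k|\le r$. Summing the squares gives $\|B\|_{\mathrm F}\|C\|_{\mathrm F}\le r\sqrt{n_xn_y}$, and \eqref{eq:threshold} follows.

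With six inputs and six outputs, then, even error bars $5.9$ times as wide as the data certify controllers that fail under arbitrarily slow drift. Widening them by a factor of six is safe, but the resulting set then contains a smaller quadric that is safe too.

\section{Conclusion}

Norm-bounded models are usually chosen because they make identification and synthesis tractable. Theorem~\ref{thm:main} gives a reason that does not involve computation. Among continuous frequency-domain model-sets with convex cross sections, any set that vouches for all of its certified controllers under slow drift must contain such a model of the data at each frequency. In this sense the width that the QIP finds from complete frozen data is a property of the plant, and no other shape in the class can improve on it.

A leaner model-set remains usable when something more is known about the controller. Finding the tolerable drift rate as a function of controller order would show how much can be gained that way. Unstable frozen plants and non-convex cross sections also remain to be treated.

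\begin{thebibliography}{99}
\bibitem{TS} G. C. Thomas and L. Sentis, ``Quadric inclusion programs: an LMI approach to $\mathcal H_\infty$-model identification,'' arXiv:1802.07695, 2018.
\bibitem{Doyle} J. C. Doyle, ``Analysis of feedback systems with structured uncertainties,'' \emph{IEE Proc. D}, vol. 129, 1982.
\bibitem{Desoer} C. A. Desoer, ``Slowly varying discrete system $x_{i+1}=A_ix_i$,'' \emph{Electron. Lett.}, vol. 6, 1970.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, \emph{Mathematical Systems Theory I}. Springer, 2005.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, 1993.
\bibitem{Shamma} J. S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
\bibitem{MIF} G. Meinsma, T. Iwasaki, and M. Fu, ``When is $(D,G)$-scaling both necessary and sufficient,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.
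\bibitem{PT} K. Poolla and A. Tikku, ``Robust performance against time-varying structured perturbations,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
\bibitem{IH} T. Iwasaki and S. Hara, ``Well-posedness of feedback systems: insights into exact robustness analysis and approximate computations,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
\bibitem{KK} S. Z. Khong and C.-Y. Kao, ``Converse theorems for integral quadratic constraints,'' arXiv:1905.10600, 2019.
\bibitem{Ringh} A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, ``Gain and phase type multipliers for structured feedback robustness,'' arXiv:2203.11837, 2022.
\bibitem{Kwapien} S. Kwapie\'n, ``Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients,'' \emph{Studia Math.}, vol. 44, 1972.
\bibitem{Hinrichs} A. Hinrichs, ``Hilbert space factorization and Fourier type of operators,'' \emph{Studia Math.}, vol. 145, pp. 199--212, 2001.
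\bibitem{ZW} G. Zames and L. Y. Wang, ``Local-global double algebras for slow $H^\infty$ adaptation: Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{MR} A. Megretski and A. Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{LMR} S. Lloyd, M. Mohseni, and P. Rebentrost, ``Quantum principal component analysis,'' \emph{Nature Physics}, vol. 10, 2014.
\bibitem{ER} P. Erd\H os and A. R\'enyi, ``Probabilistic methods in group theory,'' \emph{J. Analyse Math.}, vol. 14, 1965.
\bibitem{LKK} K. de Leeuw, J.-P. Kahane, and Y. Katznelson, ``Sur les coefficients de Fourier des fonctions continues,'' \emph{C. R. Acad. Sci. Paris}, vol. 285, 1977.
\bibitem{Nazarov} F. L. Nazarov, ``The Bang solution of the coefficient problem,'' \emph{St. Petersburg Math. J.}, vol. 9, 1998.
\end{thebibliography}

\end{document}
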